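\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\kmax}{\kappa_{\max}}
\allowdisplaybreaks
\begin{document}

\title{Dynamic Content Caching within a Constant of the Whittle Bound for Bounded Per-Content Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a cache that holds $M$ out of $N$ dynamic contents with Poisson requests and unobserved Poisson updates. Each fetch has a fixed cost, and serving a stale copy has an ageing cost. Koley and Singh solved the Whittle relaxation of this problem and evaluated the resulting index policy by simulation. We treat the problem with its hard capacity constraint. For linear or concave ageing costs, we construct a feasible policy whose total average cost exceeds the relaxed bound by at most a quantity that depends only on the fetching cost and on the largest request and ageing rates of a single content. If these are bounded, the optimality gap per content is $O(1/N)$, even when all the contents differ. For linear ageing costs, we show that no policy comes closer to the bound in order when the parameters are bounded away from zero and infinity and the capacity is proportional to $N$ and binding with a margin. Finally, we give instances with bounded rates on which the Whittle index policy loses $\Omega(\log N)$ in total while the new policy loses $O(1)$.
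\end{abstract}

\section{Introduction}
News feeds, product pages and recommendations change at the origin server while their copies sit in edge caches. A cache that receives a request for such a content can serve its copy, which may be several versions old, or pay to fetch the current version. The number of updates that the copy has missed is called its age-of-version (AoV)~\cite{abol21}.

Koley and Singh~\cite{ks} model this trade-off as a restless multi-armed bandit (RMAB). Their main theorem gives the optimal policy and cost for one content that pays rent for its cache slot. It yields Whittle indices and a lower bound $\bar V$ on the cost of any policy. The bound, however, belongs to a cache whose capacity is respected only on average. Attaining it with a real cache raises three difficulties:
\begin{enumerate}
\item {\it Fluctuating occupancy:} Independently controlled contents occupy $M\pm\Theta(\sqrt N)$ slots in a typical large system. Leaving spare slots or rejecting the overflow loses order $\sqrt N$ per unit time.
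\item {\it Persistent effects:} An early or late eviction shifts the later fetches of that content. Corrections therefore make the contents dependent.
\item {\it Heterogeneous contents:} Each content has its own request and update rates, so the system cannot be described by counting a few types.
\end{enumerate}
We show that the loss need not grow with $N$. Our policy absorbs the fluctuations by slightly stretching or shrinking the lifetimes of many copies, which has only a second order cost. It does so in a way that makes the stationary distribution of the whole cache explicit.

\subsection{Related Work}
Abolhassani et al.~\cite{abol21,swift} introduce the AoV cost model and optimize eviction timers under probabilistic or average capacity constraints. Koley and Singh~\cite{ks} impose the hard constraint, prove indexability, and observe in simulations that the index policy nearly attains $\bar V$. They later add waiting costs~\cite{kswait} and unreliable delivery~\cite{kston}. For asymptotic optimality, \cite{ks} and~\cite{kswait} appeal to Whittle's conjecture~\cite{whittle}, which is false for general RMABs~\cite{ww}. We know of no earlier proof that a feasible policy comes within $o(\sqrt N)$ of $\bar V$ in this model.

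The sharpest general results for average cost concern arms with finitely many states, and measure the gap per arm. For fully heterogeneous arms, Zhang et al.~\cite{zhw} obtain $O(1/\sqrt N)$ under a mixing assumption; see also~\cite{ng}. For identical arms with several actions and budgets, Hong et al.~\cite{hong} obtain $O(1/N)$ under aperiodic unichain, non-degeneracy and local stability assumptions. For identical two-action arms, the gap is exponentially small under non-degeneracy and a global attractor assumption~\cite{ggy}. These results do not cover the present model, in which the age is continuous.

Our construction uses two classical ideas. One is the product form of the first-in first-out (FIFO) cache~\cite{king,gelenbe}. The other is that queueing networks keep a product form when their service speeds are ratios of a balance function~\cite{kelly,whittlebook}. Balseiro et al.~\cite{bmz} use an explicit stationary law under state dependent admission prices to improve on static control of reusable resources. Our approach is in the same spirit, but we control how long the slots are held.

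\subsection{Our Contribution}
\begin{enumerate}
\item We propose the \emph{elastic timer policy}, which respects the capacity at all times. In the model of~\cite{ks} its cost is at most
\[
\bar V+O\!\left(\beta p_{\max}c_f\Big(1+\log^+\frac{c_a\lambda_{\max}}{\beta p_{\max}c_f}\Big)\right)
\]
with an absolute constant, for all $N$ and $M$ (Theorem~\ref{thm:main}). Here $\beta p_{\max}c_f$ is the cost of always fetching the most popular content. No mixing, non-degeneracy or attractor assumption is needed, and the result extends to concave ageing costs.
\item For linear ageing costs, parameters in a fixed compact subset of $(0,\infty)$, and a capacity that is proportional to $N$ and binding with a margin, we prove that the optimal cost is $\bar V+\Theta(1)$ (Theorem~\ref{thm:lower}).
\item We construct instances with bounded rates on which the Whittle index policy of~\cite{ks} exceeds the optimal cost by $\Omega(\log N)$ (Theorem~\ref{thm:whittle}). So that policy does not have the above guarantee.
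\end{enumerate}

\section{System Model}
A server hosts $N$ contents of equal size, and a local cache has $M$ slots, where $1\le M<N$. The model is that of~\cite{ks}, with a more general ageing cost.

\paragraph*{Content dynamics} Content $n$ is updated at the points of a Poisson process of rate $\lambda_n\ge0$. The cache knows the rates but does not see the updates made since its last fetch.

\paragraph*{Request dynamics} Requests for Content $n$ form a Poisson process of rate $r_n=p_n\beta>0$, where $\sum_np_n=1$. All the request and update processes are independent.

\paragraph*{Content fetching and ageing costs} A request for an uncached content forces a fetch at cost $c_f>0$. The new copy may be stored or discarded. A request for a cached content may be answered by a fetch, which supersedes the old copy, or from the cache at cost $g_n(\nu)$, where $\nu$ is the AoV. We assume that $g_n$ is nondecreasing and concave with $g_n(0)=0$. The \emph{linear case} $g_n(\nu)=c_a\nu$ is the one studied in~\cite{ks}.

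Serving a copy fetched $\tau$ time units ago has expected cost $a_n(\tau)=\EE g_n(\nu)$, where $\nu\sim\text{Poisson}(\lambda_n\tau)$. Since $a_n'(\tau)=\lambda_n\EE[g_n(\nu+1)-g_n(\nu)]$, the function $a_n$ is nondecreasing and concave. We call $\kappa_n=a_n'(0)=\lambda_ng_n(1)$ the \emph{ageing rate}. In the linear case $a_n(\tau)=\kappa_n\tau$ with $\kappa_n=c_a\lambda_n$. Let $\rmax=\max_nr_n$ and $\kmax=\max_n\kappa_n$.

\subsection{The Optimal Content Fetching and Caching Problem}
A policy acts at request epochs and may be randomized and history dependent. It is feasible if it never stores more than $M$ contents. Let $V_\pi$ be the limit superior, as $t\to\infty$, of the expected cost of policy $\pi$ in $(0,t]$ divided by $t$. We seek
\[
V^\ast=\inf\{V_\pi:\pi\text{ feasible}\}.
\]
Requiring exactly $M$ stored contents, as in~\cite{ks}, gives the same problem. Indeed, a discarded copy can be left in place until its slot is needed and be fetched again if requested. Copies present at time $0$ are taken to be fresh.

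\paragraph*{Whittle bound} Let $\bar\theta_n(C)$ be the optimal average cost of Content $n$ alone when storing it costs $C\ge0$ per unit time and decisions are taken at the epochs of the aggregate request process. In the linear case it is given by~\cite[Theorem~2]{ks}. By weak duality,
\begin{equation}\label{eq:vbar}
\bar V:=\max_{C\ge0}\Big(\sum_n\bar\theta_n(C)-CM\Big)\le V^\ast .
\end{equation}

\section{Single Content Problem}
We need to know how much a content loses when it deviates from its optimal rule. This is easiest to express if copies may expire between request epochs. We omit the index $n$.

Consider the rule that serves each copy until it reaches age $T$ and fetches at the next request. Its cycles have mean length $T+1/r$, so the copy is in use for a fraction $x=rT/(1+rT)$ of the time. Put $y=1-x$ and $A(T)=\int_0^Ta(\tau)\,d\tau$. The average cost of the rule is
\begin{equation}\label{eq:f}
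f(x)=ry\Big(c_f+rA\Big(\frac{x}{ry}\Big)\Big)\ \ge\ rc_f\,y .
\end{equation}
The value $x=1$ corresponds to $T=\infty$, with $f(1)=\lim_{x\uparrow1}f(x)=ra(\infty)\in[0,\infty]$. The perspective of a convex function is convex, so $f$ is convex.

Given $C\ge0$, let $x$ minimize $f(x)+Cx$ on $[0,1]$. Let $T$ be the corresponding timer and $\theta=\theta(C)$ the minimum. We define the \emph{loss} of a copy that is in use for time $L$ as
\[
\ell(L)=c_f+rA(L)+CL-\theta\,(L+1/r).
\]

\begin{lemma}\label{lem:single}
\begin{enumerate}[(a)]
\item The function $\ell$ is convex and nonnegative, $\ell'\le0$ on $[0,T)$, $\ell'\ge0$ on $[T,\infty)$, and $\ell(0)\le c_fx$. If $x>0$, then $C\le rc_f$.
\item If $0<x<1$, put $b=\ell(0)/T^2$. Then $\ell(L)\le b(L-T)^2$ for all $L\ge0$, and
\[
b\le r\kappa/2,\qquad bTx\le rc_f\,xy,\qquad bx\le r^2c_f .
\]
\item In the linear case with $\kappa>0$,
\begin{equation}\label{eq:T}
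(1+rT)^2=1+2(rc_f-C)^+/\kappa
\end{equation}
and $|\ell'(\tau)|\ge r\kappa|\tau-T|$. If $T>0$, then $\theta=C+r\kappa T$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) We have $\ell''=ra'\ge0$. With $x_L=rL/(1+rL)$,
\[
\ell(L)=(L+1/r)\big(f(x_L)+Cx_L-\theta\big)\ge0 .
\]
If $T<\infty$, then $\ell(T)=0$, which gives the signs of $\ell'$. If $T=\infty$, then $\ell'(\tau)=r(a(\tau)-a(\infty))\le0$. By~\eqref{eq:f}, $rc_fy+Cx\le\theta\le f(0)=rc_f$. This gives the bound on $C$ and $\ell(0)=c_f-\theta/r\le c_fx$.

(b) Since $\ell(T)=\ell'(T)=0$,
\[
\ell(L)=(L-T)^2\int_0^1(1-s)\,ra'\big(T+s(L-T)\big)\,ds .
\]
The integral is at most $r\kappa/2$, is nonincreasing in $L$, and equals $b$ at $L=0$. The last two inequalities follow from $bT^2\le c_fx$ and $x=rTy\le rT$.

(c) Here $f(1)=\infty$, so $T<\infty$. If $T>0$, the equations $\ell(T)=\ell'(T)=0$ give $\theta=C+r\kappa T$ and~\eqref{eq:T}. If $T=0$, then $\theta=rc_f$ and $C-rc_f=\ell'(0)\ge0$. In both cases $\ell''=r\kappa$ gives the bound on $|\ell'|$.
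\end{IEEEproof}

Now consider an arbitrary policy. Call Content $n$ \emph{usable} at time $s$ if a request for it at $s$ would be served from the cache. Let $U(s)$ be the set of usable contents. We include the random seed of the policy in the initial history, so that $U$ is predictable. Let $\tau_n(s)$ be the time since the last fetch of Content $n$ before $s$, or since time $0$ if there is none. Put
\[
G(s)=\{n:\tau_n(s)<T_n\},\qquad B(s)=U(s)\,\triangle\, G(s).
\]
Thus $B(s)$ is the set of contents on which the policy disagrees with the timer rule.

\begin{lemma}\label{lem:account}
Let $c_n(t)$ be the expected cost of Content $n$ in $(0,t]$, and let $\Phi_n(t)$ be its number of fetches. Then
\begin{align}
&c_n(t)+C\,\EE\!\int_0^t\!\ind{n\in U(s)}ds-\theta_nt\nonumber\\
&\quad=\ell_n(0)\,\EE\Phi_n(t)+\EE\!\int_0^t\!\ell_n'(\tau_n(s))\ind{n\in U(s)}ds\label{eq:identity}\\
&\quad\ge\EE\!\int_0^t|\ell_n'(\tau_n(s))|\ind{n\in B(s)}ds-c_f .\label{eq:mismatch}
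\end{align}
\end{lemma}
\begin{IEEEproof}
The compensation formula for Poisson processes gives $\EE\Phi_n(t)=r_n\EE\int_0^t\ind{n\notin U}ds$ and
\[
c_n(t)=c_f\EE\Phi_n(t)+r_n\EE\int_0^ta_n(\tau_n)\ind{n\in U}ds .
\]
Since $\ell_n(0)=c_f-\theta_n/r_n$ and $\ell_n'=r_na_n+C-\theta_n$, we obtain~\eqref{eq:identity}. By Lemma~\ref{lem:single}(a), $\int_0^{T_n}|\ell_n'|\le\ell_n(0)$. Hence, on every sample path,
\[
\ell_n(0)(\Phi_n(t)+1)\ge\int_0^t|\ell_n'(\tau_n)|\ind{n\in G}ds .
\]
Also $\ell_n'\ind{n\in U}+|\ell_n'|\ind{n\in G}=|\ell_n'|\ind{n\in B}$ and $\ell_n(0)\le c_f$. This proves~\eqref{eq:mismatch}.
\end{IEEEproof}

\begin{remark}\label{rem:loss}
A copy that is usable from its fetch until age $L$ contributes $\ell_n(0)+\int_0^L\ell_n'=\ell_n(L)$ to~\eqref{eq:identity}. A copy that is discarded at once has $L=0$.
\end{remark}

We choose the timers by solving the convex program
\begin{equation}\label{eq:relax}
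V_0=\min\Big\{\sum_nf_n(x_n):x\in[0,1]^N,\ \sum_nx_n\le M\Big\},
\end{equation}
which is an average capacity problem of the kind studied in~\cite{abol21,swift}. Slater's condition holds. So there are a solution $(x_n)$ and a multiplier $C\ge0$ such that each $x_n$ minimizes $f_n(x)+Cx$ and
\begin{equation}\label{eq:dual}
V_0=\sum_n\theta_n(C)-CM .
\end{equation}
This $C$ maximizes the right side of~\eqref{eq:dual}.

\begin{lemma}\label{lem:bounds}
We have $V_0\le\bar V$. In the linear case with all $\kappa_n>0$, we also have $\bar V\le V_0+\sum_np_n^2\kappa_n$.
\end{lemma}
\begin{IEEEproof}
Fix any $C\ge0$. A usable content is stored, so~\eqref{eq:mismatch} gives $\bar\theta_n(C)\ge\theta_n(C)$. In the linear case, never storing the content attains $\theta_n(C)$ if $T_n=0$. If $T_n>0$, keep each copy until the first aggregate epoch after age $T_n$, serve it at that epoch if it is requested, and discard it. These actions are allowed in~\cite{ks}. Then $L-T_n$ is exponential with rate $\beta$, so $\EE\ell_n(L)\le r_n\kappa_n/\beta^2$. Fetches occur at rate at most $r_n$, and hence $\bar\theta_n(C)\le\theta_n(C)+p_n^2\kappa_n$. Now compare~\eqref{eq:vbar} and~\eqref{eq:dual}.
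\end{IEEEproof}

\section{Elastic Timer Policy for the Multi-content Problem}
In this section $(x_n)$ and $C$ solve~\eqref{eq:relax} and its dual. A content with $x_n=0$ is never stored. A content with $x_n=1$ gets its own slot and is never refreshed. Either way its average cost is $f_n(x_n)$.

\subsection{Classes of Contents}
We divide the remaining contents into classes indexed by integers $i,j\ge0$. Let $\rho=2^{-i}\rmax$. Content $n$ belongs to class $(i,j)$ if $\rho/2<r_n\le\rho$ and $j$ is the least nonnegative integer with $b_n\le2^{j+1}\rho^2c_f$. For a class $\cN$, define
\[
X=\sum_{n\in\cN}x_n,\quad Q=\sum_{n\in\cN}x_ny_n,\quad m=\lfloor X\rfloor,
\]
and $H=|\cN|-m$. The class receives $m$ slots, so at most $M$ slots are allotted in all. Note that $H\ge\sum_{n\in\cN}y_n\ge Q$. Moreover, $x_n\le2^{-j}$ throughout the class. This is trivial for $j=0$, and follows from $b_nx_n\le r_n^2c_f$ for $j\ge1$. Hence $Q\le2^{-j}H$ and
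\begin{equation}\label{eq:class}
Q\max_{n\in\cN}b_n\le2\rho^2c_fH .
\end{equation}

We call a class \emph{small} if $Q<100$ and \emph{large} otherwise. In a small class, the $m$ contents with the largest $x_n$ get their own slots and are refreshed at the first request after age $T_n$. The others are never stored.

\subsection{The Policy and its Cost}
A large class always stores exactly $m$ contents. Some of them have running timers, and they form a set $F$. The other $q=m-|F|$ have expired and wait for eviction in a FIFO queue $E=(e_1,\dots,e_q)$ with head $e_1$. Let $\cO$ be the set of the $H$ uncached contents, and let $F^c=\cN\setminus F$.

For $S\subseteq\cN$, put $R(S)=\sum_{n\in S}r_n$. Let $D_q(S)$ be the sum of $r_{n_1}\cdots r_{n_q}$ over all ordered $q$-tuples of distinct elements of $S$, with $D_0=1$. Define
\[
\psi(q)=(q+1)(q+2),\qquad \Gamma(F)=\frac{\psi(q)}{D_q(F^c)} .
\]
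The timer of $n\in F$ runs at speed
\begin{equation}\label{eq:speed}
v_n=R(\cO)\,\frac{\Gamma(F\setminus\{n\})}{\Gamma(F)} .
\end{equation}
To keep the state space finite, we implement the timer as a counter $k_n\in\{1,\dots,K\}$ with $K=H^2$. The counter \emph{ticks}, i.e., decreases by one, at exponential rate $Kv_n/T_n$.

\begin{algorithm}
\caption{Elastic Timer Policy for a Large Class}
\label{alg:policy}
\begin{algorithmic}[1]
\ForAll{events}
\If{a content in $F$ or $E$ is requested}
\State serve the cached copy
\ElsIf{$n\in\cO$ is requested and $q\ge1$}
\State fetch and serve $n$, and evict $e_1$
\State add $n$ to $F$ with $k_n=K$
\ElsIf{$n\in\cO$ is requested and $q=0$}
\State fetch, serve and discard $n$
\ElsIf{the counter of $n\in F$ ticks}
\State decrease $k_n$ by one
\State if $k_n=0$, move $n$ from $F$ to the tail of $E$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Ticks are internal to the controller, and the cache itself changes only at request epochs. The algorithm may start in any state. A content that it initially lists as stored but that is absent is fetched on first use, at a total extra cost of at most $Mc_f$. Since $D_q/q!$ is an elementary symmetric polynomial, the speeds can be recomputed with $O(N^2)$ arithmetic operations whenever $F$ changes. Let $V_E$ be the average cost of the whole policy.

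\begin{theorem}\label{thm:main}
For all $N$ and $M$, all request and update rates, and all nondecreasing concave ageing costs with $g_n(0)=0$,
\[
V_0\le\bar V\le V^\ast\le V_E\le V_0+K_0\,\rmax c_f\,(2+\gamma),
\]
where $\gamma=\log_2\max\{1,\kmax/(\rmax c_f)\}$ and $K_0$ is an absolute constant. In particular,
\[
V_E-\bar V\le K_0(2\rmax c_f+\kmax).
\]
In the linear case with a common update rate, $\gamma$ may be replaced by $0$.
\end{theorem}
\begin{remark}
If $c_f$, $\rmax$ and $\kmax$ stay bounded as $N$ grows, the relaxed cost computed in~\cite{ks} is thus the true optimal cost up to $O(1)$, or $O(1/N)$ per content. The proof gives $K_0=13122$. We have not optimized this constant, and it is too large to be informative at the sizes simulated in~\cite{ks}.
\end{remark}
\begin{IEEEproof}
The first three inequalities follow from Lemma~\ref{lem:bounds}, \eqref{eq:vbar} and feasibility. By Lemma~\ref{lem:class} below, class $(i,j)$ exceeds its share of $V_0$ by at most $6561\cdot2^{-i}\rmax c_f$. If the class is nonempty and $j\ge1$, then $2^j\rho^2c_f<b_n\le\rho\kmax/2$ for its members, so $j<i+\gamma$. Hence at most $1+i+\gamma$ classes have a given $i$, and
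\[
\sum_{i\ge0}2^{-i}(1+i+\gamma)=2(2+\gamma).
\]
In the linear case with a common $\kappa$, we have $b_n=r_n\kappa/2$. This varies by a factor of at most two for a given $i$, so at most two classes have that $i$, and the sum is at most $4$.
\end{IEEEproof}

The next lemma explains the choice~\eqref{eq:speed}. Let $\PP_0$ be the law of a random set $F\subseteq\cN$ that contains each $n$ independently with probability $x_n$. This is the law of the cache in the relaxed problem.

\begin{lemma}\label{lem:product}
In a large class, Algorithm~\ref{alg:policy} defines a finite irreducible Markov chain. Under its stationary law $\mu$,
\begin{equation}\label{eq:marginal}
\mu(F)=\frac1Z\,\PP_0(F)\,\psi(q)\ind{q\ge0},\qquad q=m-|F|,
\end{equation}
where $Z$ is a normalizing constant. In every state, and for every $n\in F$,
\begin{equation}\label{eq:speedbound}
\frac{q+1}{q+3}\le\frac1{v_n}\le1+\frac{3(q+1)}H .
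\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:product}.
\end{IEEEproof}

\begin{lemma}\label{lem:class}
The average cost of any class is at most $\sum_{n\in\cN}f_n(x_n)+6561\,\rho c_f$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:class}.
\end{IEEEproof}

\begin{remark}
By~\eqref{eq:marginal}, $q$ is typically of order $\sqrt Q$, and the weight $\psi$ makes the probability of an empty queue $O(1/Q)$. By~\eqref{eq:speedbound}, the speeds are then typically $1+O(1/\sqrt Q)$. The loss $\ell_n$ is at most quadratic in the error of a lifetime, so these errors add up to a constant. It matters that expired copies continue to be served, since otherwise about $\sqrt Q$ slots would be wasted.
\end{remark}

\subsection{Contents Having Very Different Popularities}
When a few contents are far more popular than the rest, it is better to give them their own slots.

\begin{corollary}\label{cor:zipf}
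Let $r_1\ge\dots\ge r_N$ and $0\le k<M$. Some feasible policy has cost at most
\[
\bar V+k\,r_{M+1}c_f+K_0(2r_{k+1}c_f+\kmax).
\]
For Zipf popularities $p_n\propto n^{-\alpha}$ with fixed $0<\alpha<1$, $\beta=\Theta(N)$, $M=\Theta(N)$, and bounded $c_f$ and $\kmax$, this gives $V^\ast-\bar V=O(N^{\alpha/(1+\alpha)})=o(\sqrt N)$.
\end{corollary}
\begin{IEEEproof}
Give Contents $1,\dots,k$ their own slots and timers, at cost $f_n(x_n)$ each. The sum $\sum_{n>k}x_n$ exceeds $M-k$ by at most $k$. Since $\sum_{k<n\le M}x_n\le M-k$, the excess can be removed by lowering only the $x_n$ with $n>M$. By convexity and~\eqref{eq:f}, every slope of $f_n$ is at least $-r_nc_f$. So the removal costs at most $kr_{M+1}c_f$. Apply Theorem~\ref{thm:main} to the contents $n>k$ with $M-k$ slots. In the Zipf case $r_n=\Theta((N/n)^\alpha)$, and we take $k=\lfloor N^{\alpha/(1+\alpha)}\rfloor$.
\end{IEEEproof}

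\section{Performance Analysis}
Both results of this section concern the linear case, i.e., the model of~\cite{ks}.

\subsection{Comparison with the Optimal Policy}
Let $x_n^0$ be the fraction $r_nT_n/(1+r_nT_n)$ given by~\eqref{eq:T} at $C=0$. Then $\sum_nx_n^0$ is the average number of usable copies in an unlimited cache.

\begin{theorem}\label{thm:lower}
For each $\delta\in(0,1)$ there are positive constants $c$, $c'$ and $N_0$ with the following property. Suppose that the ageing costs are linear, $N\ge N_0$, all of $r_n$, $\kappa_n$ and $c_f$ lie in $[\delta,1/\delta]$, and
\[
\delta N\le M\le\sum_nx_n^0-\delta N .
\]
Then $c\le V^\ast-\bar V\le V_E-\bar V\le c'$.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, see Appendix~\ref{app:lower}.
\end{IEEEproof}
So the exponentially small relaxation gaps of finite state bandits~\cite{ggy} do not occur in any of these instances.

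\subsection{Comparison with the Whittle Index Policy}
The Whittle index policy~\cite[Algorithm~1]{ks} always stores $M$ contents. On a hit it discards nothing, and refreshes the copy if it is too old. On a miss it discards a content of least index among the $M$ stored contents and the fetched one. Let $V_W$ be its average cost.

\begin{theorem}\label{thm:whittle}
There is a sequence of linear instances with $N\to\infty$, $M/N\to1/2$, $c_a=1$, $c_f=3/2$, $r_n\le1$ and $\lambda_n\in\{0,1\}$ on which, for any tie-breaking rule,
\[
V_W-V^\ast=\Omega(\log N)\quad\text{and}\quad V_E-V^\ast=O(1).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:whittle}.
\end{IEEEproof}
\begin{remark}
These instances contain a small group of rarely requested static contents. Occasional bursts of misses for the dynamic contents push them out, and they are slow to return. The index policy therefore gives the dynamic contents $\Omega(\sqrt{N\log N})$ slots too many. The total cost is of order $N$, so Theorem~\ref{thm:whittle} does not decide whether $V_W/V^\ast\to1$.
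\end{remark}

\section{Conclusion}
In Theorem~\ref{thm:main}, we have bounded the price of the hard capacity constraint in terms of the fetching cost and the largest per-content rates alone, by means of an explicit policy. In Theorem~\ref{thm:lower}, we have shown that a constant price is unavoidable for linear ageing costs with comparable parameters and a binding capacity proportional to $N$. In Theorem~\ref{thm:whittle}, we have shown that the Whittle index policy can lose an unbounded amount with bounded rates. We leave open the best constant, the best dependence on $\kmax$, and the first order optimality of the index policy in this model.

\appendices
\section{Proof of Lemma~\ref{lem:product}}\label{app:product}
A state is $\xi=(F,(k_n)_{n\in F},E)$. In a large class $m\ge100$ and $H\ge100$.

\paragraph*{Irreducibility} For a set $S$ of $m$ contents, let $[S]$ be the state with $F=S$ and all counters equal to $K$. From any state, we reach some $[S]$ by letting all timers expire and then having $m$ misses. From $[S]$, ticks alone lead to every state with stored set $S$. In particular, they lead to the full queue $(e_1,\dots,e_m)$ in any order. For any $o\notin S$, requests for $o,e_1,\dots,e_{m-1}$ then lead to $[S\cup\{o\}\setminus\{e_m\}]$. Such exchanges connect all sets of size $m$.

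\paragraph*{Balance equations} We claim that
\begin{equation}\label{eq:weights}
w(\xi)=\Gamma(F)\prod_{n\in F}\frac{r_nT_n}K\prod_{e\in E}r_e
\end{equation}
is invariant. The flow out of $\xi$ is
\[
w(\xi)\Big(\sum_{n\in F}\frac{Kv_n}{T_n}+R(\cO)\ind{q\ge1}\Big).
\]
There are three kinds of transitions into $\xi$.
\begin{enumerate}[(a)]
\item For $n\in F$ with $k_n<K$, the counter ticks down from $k_n+1$. The preceding state has the same weight and speeds as $\xi$, so the flow is $w(\xi)Kv_n/T_n$.
\item For $n\in F$ with $k_n=K$, Content $n$ is admitted and some $o\in\cO$ is evicted. The preceding state has running set $F\setminus\{n\}$ and queue $(o,e_1,\dots,e_q)$, and the transition has rate $r_n$. By~\eqref{eq:speed}, the total flow is
\[
\sum_{o\in\cO}w(\xi)\frac{\Gamma(F\setminus\{n\})}{\Gamma(F)}\,\frac{K}{r_nT_n}\,r_or_n=w(\xi)\frac{Kv_n}{T_n}.
\]
\item If $q\ge1$, the timer of $e=e_q$ expires. The preceding state has running set $F'=F\cup\{e\}$ with $k_e=1$, and the same set $\cO$. The flow is
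\[
w(\xi)\frac{\Gamma(F')}{\Gamma(F)}\frac{T_e}{K}\cdot\frac K{T_e}R(\cO)\frac{\Gamma(F)}{\Gamma(F')}=w(\xi)R(\cO).
\]
\end{enumerate}
These flows add up to the flow out of $\xi$, which proves the claim. Summing~\eqref{eq:weights} over the counters and queues gives
\[
\Gamma(F)D_q(F^c)\prod_{n\in F}r_nT_n=\psi(q)\prod_{n\in F}\frac{x_n}{y_n},
\]
which is proportional to $\psi(q)\PP_0(F)$. This is~\eqref{eq:marginal}.

\paragraph*{Speeds} For $n\in F$ we have
\[
D_{q+1}(F^c\cup\{n\})=D_{q+1}(F^c)+(q+1)r_nD_q(F^c).
\]
Hence, with $\tilde R=D_{q+1}(F^c)/D_q(F^c)$,
\[
\frac1{v_n}=\frac{q+1}{q+3}\cdot\frac{\tilde R+(q+1)r_n}{R(\cO)} .
\]
Summing over the last entry of a $(q+1)$-tuple shows that $\tilde R$ is a weighted average of the numbers $R(F^c\setminus E')=R(\cO)+R(E)-R(E')$ over the $q$-tuples $E'$ in $F^c$. All rates lie in $(\rho/2,\rho]$, so $|\tilde R-R(\cO)|\le q\rho/2$. Therefore
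\[
0\le\tilde R+(q+1)r_n-R(\cO)\le\tfrac32(q+1)\rho .
\]
Since $R(\cO)\ge\rho H/2$, we obtain~\eqref{eq:speedbound}.

\section{Proof of Lemma~\ref{lem:class}}\label{app:class}
All sums over $n$ are over the class $\cN$.

\subsection{Small Classes}
Let $S$ be the set of stored contents. Each $n\in S$ costs $f_n(x_n)$. Each $n\notin S$ costs $r_nc_f\le f_n(x_n)+\rho c_fx_n$ by~\eqref{eq:f}. Choose $0\le z_n\le x_n$ with $\sum z_n=m$. As $S$ consists of the $m$ largest $x_n$,
\[
\sum_{n\in S}x_n\ge\sum_n x_nz_n\ge\sum_n x_n^2-(X-m).
\]
So $\sum_{n\notin S}x_n\le Q+1<101$, and the excess cost is at most $101\rho c_f$.

\subsection{Moments in a Large Class}
A centered sum $Y$ of independent Bernoulli variables with variance $\sigma^2$ satisfies $\EE Y^4\le3\sigma^4+\sigma^2$. H\"older's inequality gives $\sigma^2\le(\EE|Y|)^{2/3}(\EE Y^4)^{1/3}$. Hence
\begin{equation}\label{eq:anti}
\EE|Y|\ge\sigma/2\qquad\text{if }\sigma\ge1 .
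\end{equation}
Under $\PP_0$, take $Y=X-|F|$, which has variance $Q\ge100$. Then $q=\lfloor Y\rfloor$. If $Y>0$, then $q\ge0$ and $\psi(q)\ge Y^2$. Since $\EE_0Y^+=\EE_0|Y|/2$,
\begin{equation}\label{eq:Z}
Z=\EE_0[\psi(q);q\ge0]\ge(\EE_0Y^+)^2\ge Q/16 .
\end{equation}
Next, $\EE_0Y^4\le4Q^2$, so Minkowski's inequality gives
\begin{equation}\label{eq:fourth}
\EE_0[(q+2)^4;q\ge0]\le(\sqrt{2Q}+2)^4\le7Q^2 .
\end{equation}
The bound~\eqref{eq:fourth} also holds conditionally on $n\in F$. Indeed, on that event $Y$ is at most the corresponding centered sum over $\cN\setminus\{n\}$, which is independent of the event and has fourth moment at most $4Q^2$.

Put $\omega(q)=4/\psi(q)+10(q+2)^2/H^2$. Using~\eqref{eq:marginal}, \eqref{eq:Z}, \eqref{eq:fourth}, $\psi(q)\le(q+2)^2$ and $H\ge Q$, we get
\begin{align}
\mu(n\notin F,\,q=0)&\le2y_n/Z\le32y_n/Q,\label{eq:m1}\\
\EE_\mu[q(q+1)]&\le7Q^2/Z\le112\,Q,\label{eq:m2}\\
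\EE_\mu[\omega(q);n\in F]&\le74x_n/Z\le1184\,x_n/Q.\label{eq:m3}
\end{align}

\subsection{Cost of a Large Class}
Exactly $m$ contents are usable at all times, and $\theta_n=f_n(x_n)+Cx_n$. By~\eqref{eq:identity} and Remark~\ref{rem:loss}, the average cost of the class is
\begin{equation}\label{eq:classcost}
\sum_nf_n(x_n)+C(X-m)+\mathcal L,
\end{equation}
where $\mathcal L$ is the expected sum of $\ell_n(L)$ over all fetched copies per unit time. The chain is finite and irreducible, so lifetimes have uniformly bounded moments and the copies present at the ends of $(0,t]$ do not affect the averages. By Lemma~\ref{lem:single}(a), $C(X-m)\le\rho c_f$.

A fetched copy is either discarded at once, or spends a time $L_1$ in $F$ and then a time $L_2$ in $E$. In the second case, Lemma~\ref{lem:single}(b) gives
\[
\ell_n(L_1+L_2)\le2b_n(L_1-T_n)^2+2b_nL_2^2 .
\]
We bound the three resulting parts of $\mathcal L$.

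\paragraph*{Discarded copies} Copies of Content $n$ are discarded at rate $r_n\mu(n\notin F,q=0)$, and each loses $\ell_n(0)\le c_fx_n$. By~\eqref{eq:m1}, the total is at most $32\rho c_f$.

\paragraph*{Time in the queue} A copy that raises the queue length to $q$ is evicted at the $q$th subsequent miss. Misses always occur at rate at least $\rho H/2$. So $L_2$ is stochastically smaller than a sum of $q$ independent exponentials of that rate, and $\EE[L_2^2\mid q]\le4q(q+1)/(\rho H)^2$. In the long run, the queue length rises from $q-1$ to $q$ as often as it falls from $q$ to $q-1$. The latter rate is at most $\rho H\mu(q)$. By~\eqref{eq:m2} and~\eqref{eq:class}, this part is at most
\[
2\max_nb_n\cdot\frac{4\cdot112\,Q}{\rho H}\le1792\,\rho c_f .
\]

\paragraph*{Running time} Consider one stay of Content $n$ in $F$. All integrals below are over this stay. Let $v^{(1)},\dots,v^{(K)}$ be its speeds just before its $K$ ticks, and put
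\[
\hat L=\frac{T_n}K\sum_{l=1}^K\frac1{v^{(l)}} .
\]
Ticks have intensity $Kv_n/T_n$, so the compensator of this sum is the elapsed time. Thus $\hat L-L_1$ is the final value of a square integrable martingale, and
\[
\EE(\hat L-L_1)^2=\EE\!\int\!\Big(\frac{T_n}{Kv_n}\Big)^2\frac{Kv_n}{T_n}ds=T_n\EE\!\int\!\frac{ds}{Kv_n}.
\]
By the Cauchy--Schwarz inequality and compensation,
\begin{align*}
\EE(\hat L-T_n)^2&\le\frac{T_n^2}K\,\EE\sum_{l=1}^K\Big(\frac1{v^{(l)}}-1\Big)^2\\
&=T_n\EE\int v_n\Big(\frac1{v_n}-1\Big)^2ds .
\end{align*}
We now use~\eqref{eq:speedbound}. The function $v(1/v-1)^2$ is increasing for $v\ge1$. So if $v_n\ge1$, its value is at most $4/((q+1)(q+3))\le4/\psi(q)$. If $v_n\le1$, its value is at most $9(q+1)^2/H^2$. Also $1/(Kv_n)\le(q+2)/H^2$, because $K=H^2$ and $H\ge3$. The two integrands therefore sum to at most $\omega(q)$, and
\[
\EE(L_1-T_n)^2\le2T_n\,\EE\int\omega(q)\,ds .
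\]
We sum over all stays and use~\eqref{eq:m3} and Lemma~\ref{lem:single}(b). This part of $\mathcal L$ is at most
\[
\sum_n4b_nT_n\frac{1184\,x_n}Q\le\frac{4736\,\rho c_f}Q\sum_nx_ny_n=4736\,\rho c_f .
\]

Substituting in~\eqref{eq:classcost}, the excess cost is at most $(1+32+1792+4736)\rho c_f=6561\rho c_f$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $(x_n)$, $(T_n)$ and $C$ come from~\eqref{eq:relax}. By~\eqref{eq:T}, $x_n$ is a Lipschitz function of $C$ with constant $1/\kappa_n$. Hence $\delta N\le\sum_n(x_n^0-x_n)\le NC/\delta$, i.e., $C\ge\delta^2$. Equation~\eqref{eq:T} also gives $T_n\le c_f/\kappa_n\le h:=\delta^{-2}$.

Fix a feasible policy, and let $V(t)$ be its expected cost per unit time in $(0,t]$. Write $\langle\cdot\rangle$ for the expected time average over $(0,t]$. Terms $o(1)$ refer to $t\to\infty$ with $N$ fixed. Summing~\eqref{eq:mismatch} over $n$ and using~\eqref{eq:dual} and Lemma~\ref{lem:single}(c), we get
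\begin{align}
V(t)-V_0\ge{}&\delta^2\langle M-|U|\rangle\nonumber\\
&+\delta^2\Big\langle\sum_{n\in B}|\tau_n-T_n|\Big\rangle-o(1).\label{eq:gap}
\end{align}

\paragraph*{The policy must disagree with many timers or waste slots} Fix a time $s$. Run a second system from time $s$, with the same ages and requests and no capacity constraint. In it, a request for Content $n$ causes a fetch exactly when its age is at least $T_n$. Let $G'$ be the set of contents of age less than $T_n$ in this system at time $s+h$.

Given the history at $s$, $|G'|$ is a sum of independent Bernoulli variables. A content with no request in $(s,s+h]$ is not in $G'$, so each success probability is at most $1-e^{-h/\delta}$. If the conditional mean of $|G'|$ is at most $M/2$, then the conditional mean of $\big||G'|-M\big|$ is at least $M/2$. Otherwise, the conditional variance satisfies $\sigma^2\ge e^{-h/\delta}M/2$, which exceeds $1$ for large $N$. The mean absolute deviation about any point is at least half of that about the mean, so by~\eqref{eq:anti} it is at least $\sigma/4$. In both cases,
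\[
\EE\big||G'|-M\big|\ge c_1\sqrt N
\]
for some $c_1=c_1(\delta)>0$.

A content has the same age in the two systems until it is requested while in $B$. Hence
\[
\EE|G'\triangle G(s+h)|\le\frac1\delta\,\EE\int_s^{s+h}|B(u)|\,du .
\]
At time $s+h$ we also have
\[
\big||G'|-M\big|\le|G'\triangle G|+|B|+(M-|U|).
\]
Averaging over $s$ gives, with $c_2=c_1/(1+h/\delta)$,
\begin{equation}\label{eq:many}
\langle|B|\rangle+\langle M-|U|\rangle\ge c_2\sqrt N-o(1).
\end{equation}

\paragraph*{Few disagreements are cheap} Let $0<\eta\le1$ and $s>h+1$. The event $|\tau_n(s)-T_n|\le\eta$ requires a request for Content $n$ in a fixed interval of length $2\eta$. So its probability is at most $2\eta/\delta$, and
\[
\Big\langle\sum_{n\in B}|\tau_n-T_n|\Big\rangle\ge\eta\Big(\langle|B|\rangle-\frac{2\eta N}\delta\Big)-o(1).
\]
Together with~\eqref{eq:gap} and~\eqref{eq:many}, this gives
\[
V(t)-V_0\ge\delta^2\eta\big(c_2\sqrt N-2\eta N/\delta\big)-o(1).
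\]
Taking $\eta=c_2\delta/(4\sqrt N)$ yields $V^\ast-V_0\ge\delta^3c_2^2/8$. By Lemma~\ref{lem:bounds}, $\bar V-V_0\le\delta^{-3}/N$. The theorem follows for large $N$.

\section{Proof of Theorem~\ref{thm:whittle}}\label{app:whittle}
Let $k$ be large. Take $k$ dynamic contents with $r_n=\lambda_n=1$. Add $J=\lceil\sqrt{k\ln k}/5\rceil$ static contents with $\lambda_n=0$ and $r_n=\varepsilon:=k^{-1/4}$. Let $c_a=1$ and $c_f=3/2$, and put
\[
C=\varepsilon c_f,\quad T=\sqrt{4-2C}-1,\quad X=\frac{kT}{1+T},
\]
and $M=\lfloor X\rfloor+J$. Then $N=k+J\sim k$, $T\uparrow1$ and $M/N\to1/2$. Theorem~\ref{thm:main} gives $V_0\le V^\ast\le V_E\le V_0+3K_0$. It remains to show that $V_W-V_0=\Omega(\log k)$.

By Lemma~\ref{lem:single}(c), a dynamic content has timer $T$ at holding cost $C$, and
\[
\theta(z)=z+\sqrt{4-2z}-1\qquad\text{for }0\le z<3/2 .
\]
Thus $\theta'(C)=X/k$ and $\theta''\ge-1$. In~\eqref{eq:relax}, give each dynamic content the fraction $X/k$, and share the remaining $M-X\in[0,J]$ among the static contents. This shows that
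\begin{equation}\label{eq:v0}
V_0\le k\theta(C)+C(J-M).
\end{equation}

\paragraph*{Indices} Storing a static content saves $\varepsilon c_f$ per unit time at every age, so its Whittle index is $C$. By~\cite[Theorems~2 and~5]{ks}, the index $W$ of a dynamic copy of age $\tau<1$ satisfies, for some $\tilde\tau\ge\tau$,
\begin{align*}
\tilde\tau\tau-\tau^2/2-W\tau+\tilde\tau&=3/2,\\
\beta(\tilde\tau-\tau)+e^{-\beta(\tilde\tau-\tau)}-1&=\beta W .
\end{align*}
The case $\tau=0$ gives the index of a newly fetched content. By the second equation, $\tilde\tau=\tau+W+d$ with $0\le d\le1/\beta\le1/k$. The first then becomes
\[
W=2-(1+\tau)^2/2-d(1+\tau).
\]
Since $C=2-(1+T)^2/2$, we get $W>C$ whenever $\tau\le T':=T-3/k$. So, as long as some static content is stored, no dynamic copy of age at most $T'$ is discarded.

\paragraph*{Bursts remove the static contents} Dynamic misses always occur at rate at least $k-M$. Given the history at $s$, their number in $(s,s+T']$ therefore dominates a Poisson variable with mean $\zeta=(k-M)T'\sim k/2$. As $(k-X)T=X$, we have $\zeta\ge X-J-3$, and so $M+1\le\zeta+2J+4$. Stirling's formula, applied to the first $\lceil\sqrt k\rceil$ integers above $\zeta+2J+4$, shows that there are more than $M$ such misses with probability at least
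\[
\exp\Big(-(1+o(1))\frac{(2J)^2}{2\zeta}\Big)=k^{-4/25+o(1)}\ge k^{-1/5}.
\]
On this event, the cache holds no static content at some time in the interval. Otherwise, all the copies fetched at these misses would still be stored at its end, exceeding the capacity.

Let $S(s)$ be the number of stored static contents. We have shown that the expected number of static evictions in $(s,s+T']$ is at least $(J/2)k^{-1/5}\PP(S(s)\ge J/2)$. On the other hand, a static content enters the cache only when requested. So the expected number of static evictions up to time $t+1$ is at most $J+J\varepsilon(t+1)$. Integrating over $s\in(0,t]$ and using $T'\le1$, we get
\[
\limsup_{t\to\infty}\frac1t\int_0^t\PP(S(s)\ge J/2)\,ds\le2k^{-1/20}.
\]
Let $\bar D$ be the expected time average over $(0,t]$ of $M-S$, the number of stored dynamic contents. Since $S\le J$ and $M\ge X+J-1$, it follows that
\begin{equation}\label{eq:excess}
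\bar D\ge X+J/3
\end{equation}
for each large $k$ and all sufficiently large $t$.

\paragraph*{Cost} Put $\eta=J/(3k)$, which is less than $C$ for large $k$. Apply~\eqref{eq:mismatch} to the dynamic contents with holding cost $C-\eta$. Their cost per unit time in $(0,t]$ is at least $k\theta(C-\eta)-(C-\eta)\bar D-kc_f/t$. The uncached static contents cost $C(J-M+\bar D)$. By Taylor's theorem, $k\theta(C-\eta)\ge k\theta(C)-\eta X-k\eta^2/2$. Adding the two costs, using~\eqref{eq:v0} and~\eqref{eq:excess}, and letting $t\to\infty$, we obtain
\[
V_W-V_0\ge\frac{\eta J}3-\frac{k\eta^2}2=\frac{J^2}{18k}\ge\frac{\ln k}{450}.
\]
This completes the proof.

\end{document}
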